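# EXACT COMPOSITION RULES FOR QUASIDIFFERENTIABLE AND DIFFERENCE CONVEX MAPPINGS IN BANACH LATTICES

Claude

*Autonomous unpublished manuscript*

Let $Y$ be an order complete Banach lattice. For Hadamard directionally differentiable outer mappings from $Y$ into a lattice positively complemented in its bidual, the order boundedness assumed in the chain rule for quasidifferentials is shown to be necessary if the rule is to hold for all inner mappings. For $1<s\le2$, all real convex functions with $(s-1)$-Hölder derivative preserve local difference convexity of $Y$-valued mappings if and only if $Y$ satisfies a lower $q$-estimate for some $q<s$. For $s<2$ and inner mappings of finitely many variables, the exact condition becomes $q<s/(2-s)$. Quadratic forms on $L_2$ which preserve local difference convexity are characterized by a maximal inequality of Menshov–Rademacher type.

**Keywords:** Codifferentiable mappings, quasidifferentials, difference convex mappings, Banach lattices, chain rule, maximal inequalities.

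**AMS subject classification:** Primary 49J52; secondary 46B42, 60G46, 90C48.

## 1 Introduction

A calculus for nonsmooth mappings needs a rule for compositions, since penalties, scalarizations and least squares criteria all arise in this way. In finite dimensions, differences of convex functions behave well in this respect, by a theorem of Hartman [7]. The situation changes when the inner mapping takes values in a Banach lattice $Y$ and convexity refers to the order of $Y$.

The chain rule of Dem'yanov and Rubinov [6] requires the quasidifferential of the outer mapping to be order bounded in the space of regular operators. Zaffaroni [16, Theorem 2.4] makes the corresponding assumption for codifferentiable mappings. It appears again in the calculus of Basaeva, Kusraev and Kutateladze [3, Section 3.3]. All these conditions are given as sufficient ones.

The problem also arises for mappings which are exactly difference convex, with no remainder. Such mappings are needed in [16, Section 3] when the ordering cone has empty interior. Particular outer functions, such as the variance and the conditional value-at-risk, are treated in [12]. The composition theorem of Veselý and Zajíček [14] does not apply here, because it concerns mappings controlled by a real convex function, which form a different class [15].

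In Section 2 we show that one inner mapping, $(a,b)\mapsto|a|-|b|$, decides both problems, provided the final image space is positively complemented in its bidual. For Hadamard directionally differentiable outer mappings we deduce that order boundedness is necessary. Consequently the first order calculus is closed under composition only when $Y$ is lattice isomorphic to an $L_1$-space.

Section 3 contains the main result, which says how much smoothness of a convex outer function makes up for this failure. Take for instance an infinite dimensional space $Y=L_p$, with $1<p<\infty$, and let $1<s\le2$. All real convex functions with $(s-1)$-Hölder derivative preserve local difference convexity exactly when
$$s>p\quad\text{(arbitrary Banach domains)},\qquad s>\frac{2p}{p+1}\quad\text{(finite dimensional domains)}.$$
Quadratic forms on $L_2$ lie on the first boundary, and in Section 4 we determine which of them are admissible. In particular, there is a linear isomorphism $S$ of $\ell_2$ such that $\|S|x|\|^2$ is not difference convex near the origin.

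Several tools come from earlier work. The construction of convex functions from martingale estimates follows Kalton, Konyagin and Veselý [8]. Our estimate is modelled on the Christ–Kiselev lemma [5] and on the usual stopping time proofs of variational inequalities for martingales. The counterexamples use Krivine's theorem [10, 13] and the extension formula of Azagra, Le Gruyer and Mudarra [1].

Our conventions are as follows. The letter $X$ denotes a real Banach space, and $Y$, $Z$ are nonzero order complete Banach lattices. **We always assume that there is a positive projection $\Pi:Z^{**}\to Z$.** This holds for $\mathbb R^m$, for $L_p[0,1]$ with $1\le p\le\infty$, for $B[0,1]$ and for every dual Banach lattice. The exponent conjugate to $p$ is $p'$, and $C$ is a constant which may change from line to line.

A mapping is *difference convex* (DC) *near* $x$ if, on a ball around $x$, it is the difference of two continuous convex mappings. It is *difference sublinear* (DSL) if it is the difference of two continuous sublinear mappings. Continuous convex mappings into Banach lattices are locally Lipschitz [4].

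If $f:X\to Y$ is DC near $x_0$ and $f(x_0)=y$, then on a small ball we can write
$$f=y+P-Q,\qquad P,Q\ge0,\qquad P(x_0)=Q(x_0)=0,\tag{1}$$
with $P,Q$ bounded, continuous and convex. To see this, take $x_0=0$, subtract constants, and add $P(-x)^++Q(-x)^+$ to both terms. Positivity follows from $P(x)+P(-x)\ge0$ and the same inequality for $Q$.

A mapping $f$ is *quasidifferentiable* at $x$ if its directional derivative $f'(x,\cdot)$ exists in norm and is DSL. The word *Hadamard* means that the difference quotients still converge when the direction varies and converges in norm. The mapping is *codifferentiable* at $x$ if $f(x+v)-f(x)=F(v,1)+o(v)$, where $F$ is DSL on $X\times\mathbb R$ and $o(tv)/t\to0$ as $t\downarrow0$. The two notions agree when the image space has order continuous norm, since continuous convex mappings then have directional derivatives in norm.

A sublinear mapping $H:Y\to Z$ is *order bounded* if there is a positive operator $\Lambda$ with $H(\pm c)\le\Lambda c$ for all $c\ge0$. Equivalently, its subdifferential lies in the order interval $[-\Lambda,\Lambda]$.

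## 2 Composition Rules

**Definition 2.1** *A $Z$-valued mapping $g$, defined near $y\in Y$,* operates at $y$ *if, for every Banach space $X$, the composition $g\circ f$ is DC near $x$ whenever $f:X\to Y$ is DC near $x$ and $f(x)=y$. It operates* in finite dimensions*, respectively* on curves*, if this holds for all finite dimensional $X$, respectively for $X=\mathbb R$.*

The following lemma produces monotonicity by averaging over changes of sign.

**Lemma 2.2** *Let $E$ be an order complete Banach lattice and let $\varphi$ be a $Z$-valued mapping defined on the small positive elements of $E$. If $x\mapsto\varphi(|x|)$ is DC near $0$, there are continuous, convex, increasing mappings $u,v$, defined near $0$, such that $\varphi(a)=u(a)-v(a)$ for all small $a\ge0$. If $\varphi(|\cdot|)$ is DSL on $E$, then $u$ and $v$ can be taken sublinear.*

**Proof.** Write $\varphi(|x|)=U(x)-V(x)$, with $U,V$ convex and Lipschitz on a ball $B$ centred at $0$. The operators $2\pi-I$, where $\pi$ is a band projection, form a commutative group $\mathcal G$. They preserve the modulus, and hence the norm.

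Let $m$ be an invariant mean on $\mathcal G$. For a bounded mapping $\psi:\mathcal G\to Z$, the formula $z^*\mapsto m(z^*\circ\psi)$ defines an element of $Z^{**}$. Denote its image under $\Pi$ by $M\psi$. The operator $M$ is linear, positive, bounded and translation invariant, and it fixes constants. Set
$$\widetilde U(x)=M\big(\sigma\mapsto U(\sigma x)\big),\qquad \widetilde V(x)=M\big(\sigma\mapsto V(\sigma x)\big).$$
These mappings are convex, Lipschitz and $\mathcal G$-invariant, and their difference is $\varphi(|x|)$.

Let $0\le a\le a'\in B$. By Freudenthal's spectral theorem, $a$ is a norm limit of finite sums $\sum\lambda_i\pi_ia'$, where $0\le\lambda_i\le1$ and the band projections $\pi_i$ add up to $I$. Each such sum is a convex combination of the points $\sum\pm\pi_ia'$, which belong to the orbit of $a'$. Hence $\widetilde U(a)\le\widetilde U(a')$, and likewise for $\widetilde V$.

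The mappings $u(x)=\widetilde U(x^+)$ and $v(x)=\widetilde V(x^+)$ have the required properties. All the steps preserve positive homogeneity. $\square$

**Theorem 2.3** *For a $Z$-valued mapping $g$ defined near $y\in Y$, the following are equivalent:*

(i) *$g$ operates at $y$;*

(ii) *$(a,b)\mapsto g(y+|a|-|b|)$ is DC near the origin of $Y\times Y$;*

(iii) *there are continuous, convex, increasing mappings $u,v$, defined near the origin of $Y\times Y$, such that $g(y+a-b)=u(a,b)-v(a,b)$ for all small $a,b\ge0$.*

**Proof.** Condition (ii) is a special case of (i), and it implies (iii) by Lemma 2.2. If (iii) holds and $f$ is written as in (1), then $g\circ f=u(P,Q)-v(P,Q)$ near $x_0$, and both terms are continuous and convex. $\square$

In the first order theory, homogeneity turns monotonicity into an order bound.

**Theorem 2.4** *Let $g:Y\to Z$ be Hadamard directionally differentiable at $y$, and put $H=g'(y,\cdot)$. The following are equivalent:*

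(i) *for every Banach space $X$, the composition $g\circ f$ is quasidifferentiable at $x$ whenever $f:X\to Y$ is quasidifferentiable at $x$ and $f(x)=y$;*

(ii) *$(a,b)\mapsto H(|a|-|b|)$ is DSL;*

(iii) *$H=H_1-H_2$, with $H_1,H_2$ continuous, sublinear and order bounded.*

**Proof.** To obtain (ii) from (i), take $f(a,b)=y+|a|-|b|$.

The implication from (iii) to (i) is the known rule. If $\Lambda$ bounds both $H_i$, the mappings $H_i(a-b)+\Lambda(a+b)$ are sublinear and increasing in $(a,b)$. Therefore $(g\circ f)'(x,\cdot)=H\circ f'(x,\cdot)$ is DSL.

Assume (ii). Put $K=Y_+\times Y_+$ and $\widehat H(a,b)=H(a-b)$. Let $\mathcal U$ be the set of all $\psi:K\to Z$ such that both $\psi$ and $\psi-\widehat H$ are sublinear and increasing on $K$. This set is nonempty by Lemma 2.2. Its elements are nonnegative, and the pointwise infimum of a chain in $\mathcal U$ belongs to $\mathcal U$. By Zorn's lemma, $\mathcal U$ has a minimal element $\psi$.

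We now argue as in the proof of the Hahn–Banach theorem by minimal sublinear functionals. For $c\ge0$ put $\hat c=(c,c)$ and
$$\psi_c(k)=\inf_{t\ge0}\,[\psi(k+t\hat c)-t\psi(\hat c)],\qquad k\in K.$$
The bracket is nonnegative, so the infimum exists. The mapping $\psi_c$ is sublinear and increasing, and $\psi_c\le\psi$. Since $\widehat H(k+t\hat c)=\widehat H(k)$ and $\widehat H(\hat c)=0$, the same construction applied to $\psi-\widehat H$ gives $\psi_c-\widehat H$. Thus $\psi_c\in\mathcal U$, and minimality yields $\psi_c=\psi$. Together with subadditivity, this means that
$$\psi(k+\hat c)=\psi(k)+\psi(\hat c),\qquad k\in K,\ c\ge0.$$

In particular $\Lambda c=\psi(\hat c)/2$ is additive on $Y_+$. It extends to a positive, hence continuous, operator on $Y$. Moreover $\psi(a,b)-\Lambda(a+b)$ does not change when $a\wedge b$ is subtracted from both arguments. It therefore has the form $H_1(a-b)$, with $H_1$ sublinear on $Y$. For $c\ge0$, monotonicity gives
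$$H_1(c)=\psi(c,0)-\Lambda c\le\Lambda c,\qquad H_1(-c)=\psi(0,c)-\Lambda c\le\Lambda c.$$
The same reasoning applies to $\psi-\widehat H$ and $H_2=H_1-H$. Finally $|H_i(w)-H_i(w')|\le\Lambda|w-w'|$, so both mappings are continuous. $\square$

**Corollary 2.5** *Condition* (i) *of Theorem 2.4 holds for every $y$ and every $g:Y\to Z$ which is Hadamard quasidifferentiable at $y$ if and only if $Y$ is lattice isomorphic to an $L_1$-space.*

**Proof.** For necessity, fix $z>0$ in $Z$ and apply the theorem to $g(w)=\|w\|z$ at $0$. We obtain $\|w\|z\le H_1(w)+H_2(-w)\le2\Lambda|w|$. Hence $\|w\|\le\lambda(|w|)$ for some positive $\lambda\in Y^*$. Thus $\lambda(|\cdot|)$ is an equivalent lattice norm which is additive on $Y_+$, and Kakutani's theorem applies.

Conversely, let $Y$ be an $L_1$-space and let $H:Y\to Z$ be continuous and sublinear. For $c\ge0$, consider the sums $\sum_k\big(H(c_k)\vee H(-c_k)\big)$ over all finite decompositions $c=\sum c_k$ with $c_k\ge0$. Their norms are at most $C\|c\|$, and they are directed upwards by the Riesz decomposition property. The image under $\Pi$ of their weak* limit is an upper bound, so they have a supremum $\Lambda c$ in $Z$. Refining and concatenating decompositions shows that $\Lambda$ is additive. Hence $H$ is order bounded, and Theorem 2.4 applies. $\square$

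**Remark 2.6** If $Y$ and $Z$ have order continuous norms, the last two results hold with "codifferentiable" in place of "quasidifferentiable". The pair $(\partial H_1\times\{0\},-\partial H_2\times\{0\})$ is then an order bounded codifferential, as required in [16, Theorem 2.4].

Continuity of the codifferentials cannot replace this requirement. The norm and the modulus have the Hausdorff Lipschitz hypodifferentials
$$\{(\theta,\theta(y)-\|y\|):\|\theta\|\le1\},\qquad\{(\alpha,\alpha y-|y|):-I\le\alpha\le I\}.$$
Nevertheless $\big\||a|-|b|\big\|$ is not codifferentiable at the origin unless $Y$ is lattice isomorphic to an $L_1$-space.

## 3 Smooth Outer Functions

From now on $Z=\mathbb R$. For $1<s\le2$, a function is called *$s$-smooth* on an open set if it has a Fréchet derivative there which is Hölder continuous with exponent $s-1$. The lattice $Y$ satisfies a *lower $q$-estimate* if
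$$\Big(\sum\|y_i\|^q\Big)^{1/q}\le C\Big\|\sum y_i\Big\|$$
for all finite families of pairwise disjoint vectors. Let $q(Y)\in[1,\infty]$ be the infimum of these exponents. For an infinite dimensional space $L_p$ it equals $p$.

**Theorem 3.1** *Let $y\in Y$ and $1<s\le2$. Let $\mathcal C_s$ be the class of real functions which are convex and $s$-smooth near $y$.*

(a) *Every $g\in\mathcal C_s$ operates at $y$ if and only if $q(Y)<s$.*

(b) *If $s<2$, the following are equivalent: every $g\in\mathcal C_s$ operates at $y$ in finite dimensions; every $g\in\mathcal C_s$ operates at $y$ on curves; $q(Y)<s/(2-s)$.*

(c) *If $q(Y)<\infty$, every $g\in\mathcal C_2$ operates at $y$ in finite dimensions.*

We begin with sufficiency. Write $f$ as in (1) on an open ball $B$, and put $R=P+Q$. Suppose that $g$ is convex and differentiable on a ball containing $f(B)$.

A *martingale in $B$* will be a $B$-valued martingale $\xi=(\xi_0,\dots,\xi_n)$ on a finite probability space, with trivial initial $\sigma$-algebra. Write $\mathbb E_k$ for the conditional expectations, and set
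$$G_k=g'(f(\xi_k)),\qquad R_k=R(\xi_k),\qquad d_k=\mathbb E_kR_{k+1}-R_k.$$
Convexity of $P$ and $Q$ gives
$$|\mathbb E_kf(\xi_{k+1})-f(\xi_k)|\le d_k.\tag{2}$$
The quantity to be estimated is
$$I(\xi)=\mathbb E\sum_{k<n}\langle|G_k|,d_k\rangle.$$
The first lemma is a variant of [8, Lemma 2.4].

**Lemma 3.2** *If $I$ is bounded over all martingales in $B$, then $g\circ f$ is DC on $B$.*

**Proof.** Let $W(x)$ be the supremum of $I(\xi)$ over the martingales starting at $x$. Fix $x=tx_1+(1-t)x_2$, with $x_1,x_2\in B$ and $0<t<1$. For any mapping $h$ on $B$ write $\delta h=th(x_1)+(1-t)h(x_2)-h(x)$.

Take one step from $x$ to $x_1$ or $x_2$, and continue with arbitrary martingales starting at these points. This shows that
$$-\delta W\ge\langle|g'(f(x))|,\delta R\rangle\ge0.$$
On the other hand, convexity of $g$ and (2) give
$$\delta(g\circ f)\ge\langle g'(f(x)),\delta f\rangle\ge-\langle|g'(f(x))|,\delta R\rangle.$$
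Hence $-W$ and $g\circ f-W$ are convex. Since $W$ is bounded, both are continuous. $\square$

We say that $\xi$ *stops at $N$* if $N$ is a stopping time and $\xi_k=\xi_N$ for $k\ge N$. The next lemma accounts for the two different thresholds.

**Lemma 3.3** *Let $q(Y)<q<\infty$. Put $\gamma=1/q'$ in general, and $\gamma=1/(2q')$ if $\dim X<\infty$. If $B$ is small enough, there is a constant $C$ such that every martingale in $B$ which stops at $N$ satisfies*
$$\mathbb E\sum_k\|d_k\|\le C(\mathbb EN)^\gamma.$$

**Proof.** By [11, 1.f.7 and 1.d.8], $Y$ is $q$-concave and has an equivalent lattice norm for which
$$\sum\|y_i\|^q\le\Big\|\Big(\sum|y_i|^q\Big)^{1/q}\Big\|^q\tag{3}$$
for all finite families. We use this norm. Since $R_k,d_k\ge0$,
$$\|R_k\|^q+\|d_k\|^q\le\|R_k+d_k\|^q\le\mathbb E_k\|R_{k+1}\|^q.$$
Summation gives $\mathbb E\sum\|d_k\|^q\le C$. As $d_k=0$ for $k\ge N$, Hölder's inequality proves the general case.

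Now let $X$ be a Euclidean space. On a small cube around $x_0$, the mapping $R$ lies between $0$ and the supremum of its values at the vertices. The usual comparison of slopes then gives $e\in Y_+$ such that $|R(x)-R(x')|\le\|x-x'\|e$ on a smaller ball $B$.

Put $\rho_k=\mathbb E_k\|\xi_{k+1}-\xi_k\|$, so that $0\le d_k\le\rho_ke$. Put also $\bar d=\mathbb E\sum d_k=\mathbb ER_n-R_0$. Expectations are finite sums, so (3) applies to them. Omitting the terms with $\rho_k=0$, we obtain
$$\mathbb E\sum\rho_k^{1-q}\|d_k\|^q\le\Big\|\Big(\mathbb E\sum\rho_k^{1-q}d_k^q\Big)^{1/q}\Big\|^q\le\big\|(e^{q-1}\bar d)^{1/q}\big\|^q\le\|e+\bar d\|^q\le C.$$
The lattice inequalities here are pointwise ones, once the ideal generated by $e$ is represented as a space of continuous functions.

Orthogonality of martingale increments gives $\mathbb E\sum\rho_k^2\le C$, whence $\mathbb E\sum\rho_k\le C(\mathbb EN)^{1/2}$. By Hölder's inequality,
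$$\mathbb E\sum\|d_k\|\le\Big(\mathbb E\sum\rho_k^{1-q}\|d_k\|^q\Big)^{1/q}\Big(\mathbb E\sum\rho_k\Big)^{1/q'}\le C(\mathbb EN)^{1/(2q')}.\qquad\square$$

**Proof of sufficiency in Theorem 3.1.** The inequality $q<s$ is equivalent to $s'<q'$, and $q<s/(2-s)$ is equivalent to $s'<2q'$. For $s=2$ the inequality $s'<2q'$ holds for every finite $q$. In each case we can therefore choose $q>q(Y)$ so that the exponent in Lemma 3.3 satisfies
$$s'\gamma<1.$$

Let $L>0$ be a Hölder constant for $g'$ on the ball of radius $3r$ around $y$. For $z,w$ in the ball of radius $r$ we have the standard inequality
$$c\,\|g'(z)-g'(w)\|^{s'}\le g(z)-g(w)-\langle g'(w),z-w\rangle,\tag{4}$$
with $c>0$ depending only on $L$ and $s$. To verify it, start from
$$g(w)+\langle g'(w),z+h-w\rangle\le g(z+h)\le g(z)+\langle g'(z),h\rangle+L\|h\|^s,$$
and optimize over the vectors $h$ of norm $(\|g'(z)-g'(w)\|/2L)^{1/(s-1)}\le2r$. Shrink $B$ so that (4) holds on $f(B)$, and let $K>0$ bound $\|g'\|$ there.

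Let $I_n$ be the supremum of $I$ over martingales of length $n$. It is finite, because $g'$ and $R$ are bounded. We shall prove that
$$I_n\le C(1+I_n)^\gamma,\tag{5}$$
with $C$ independent of $n$. Since $\gamma<1$, this bounds the sequence $(I_n)$, and Lemma 3.2 concludes the proof.

Fix a martingale $\xi$ of length $n$. Consider stopping times $0=\tau_0\le\dots\le\tau_n=n$ which increase strictly until they reach $n$. Then $(\xi_{\tau_i})$ is again a martingale of length $n$, and it stops at $N=\#\{i:\tau_i<n\}$. Apply (4) to its successive values, sum, and take expectations. The values of $g$ telescope, and by (2) the linear terms contribute at most $I_n$. Thus
$$\mathbb E\sum_i\|G_{\tau_{i+1}}-G_{\tau_i}\|^{s'}\le C(1+I_n).\tag{6}$$

Put $\varepsilon_j=2K2^{-j}$. We define random sets $\{0,n\}=S_0\subseteq S_1\subseteq\cdots$ as follows. The set $S_j$ contains $0$. Going through $k=1,\dots,n$, we put $k$ in $S_j$ if $k\in S_{j-1}$, or if $\|G_k-G_\tau\|>\varepsilon_j$, where $\tau$ is the last element of $S_j$ before $k$. The successive elements of $S_j$ are stopping times of the kind just considered, with $N=N_j=\#S_j-1$.

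Each element of $S_j\setminus S_{j-1}$ ends an increment larger than $\varepsilon_j$. Hence (6) gives $\mathbb E(N_j-N_{j-1})\le C2^{js'}(1+I_n)$, and therefore
$$\mathbb EN_j\le C2^{js'}(1+I_n).\tag{7}$$

Let $G^j_k$ be the value of $G$ at the last element of $S_j$ not exceeding $k$. By construction $\|G_k-G^j_k\|\le\varepsilon_j$. For $k<n$ it follows that
$$|G_k|\le|G_0|+\sum_{j\ge1}|G^j_k-G^{j-1}_k|.\tag{8}$$

Let $\tau_i<\tau_{i+1}$ be consecutive elements of $S_j$. For $\tau_i\le k<\tau_{i+1}$, the difference $G^j_k-G^{j-1}_k$ equals $G_{\tau_i}-G^{j-1}_{\tau_i}$. It is thus known at time $\tau_i$ and has norm at most $\varepsilon_{j-1}$. By optional stopping,
$$\mathbb E_{\tau_i}\sum_{\tau_i\le k<\tau_{i+1}}d_k=\mathbb E_{\tau_i}R_{\tau_{i+1}}-R_{\tau_i}.$$
Lemma 3.3, applied to $(\xi_{\tau_i})$, and (7) now yield
$$\mathbb E\sum_{k<n}\langle|G^j_k-G^{j-1}_k|,d_k\rangle\le C\varepsilon_{j-1}(\mathbb EN_j)^\gamma\le C2^{-j(1-s'\gamma)}(1+I_n)^\gamma.$$
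These bounds are summable in $j$, because $s'\gamma<1$. The first term of (8) contributes $\langle|G_0|,\mathbb ER_n-R_0\rangle\le C$. This proves (5). $\square$

For necessity we may assume $y=0$. A *test of size $\delta$* is a finite family $(z_k,w_k)_{k=1}^n$ in $Y\times Y$ such that, with $z_0=0$,
$$\Big\|\sum|z_k-z_{k-1}|\Big\|\le\delta,\qquad\Big\|\sum|w_k|\Big\|\le\delta.$$
The test is *straight* if $z_k=(k/n)z_n$ for all $k$. Its *value* on $g$ is $V(g)=\sum|\langle g'(z_k),w_k\rangle|$.

**Lemma 3.4** *Let $g$ be continuously differentiable on $Y$. If $g$ operates at $0$, then for some $\delta>0$ the values $V(g)$ are bounded over all tests of size $\delta$. If $g$ operates at $0$ on curves, the same holds for straight tests.*

**Proof.** In the first case take $u,v$ from Theorem 2.3. Given points $0=c_0,c_1,\dots,c_l$, put $a_j=\sum_{i\le j}(c_i-c_{i-1})^+$ and $b_j=\sum_{i\le j}(c_i-c_{i-1})^-$. Both sequences increase, and $c_j=a_j-b_j$. If $\|a_l+b_l\|\le3\delta$ and $\delta$ is small, then
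$$\sum_j|g(c_j)-g(c_{j-1})|\le(u+v)(a_l,b_l)-(u+v)(0,0)\le C.$$
Apply this to the path which visits $z_1,\dots,z_n$ and, at each $z_k$, goes $m$ times to $z_k+w_k/m$ and back. We get $2m\sum|g(z_k+w_k/m)-g(z_k)|\le C$. It remains to let $m\to\infty$.

In the second case suppose the conclusion false. For each $m\ge1$ choose a straight test $(z^m_k,w^m_k)_{k\le n_m}$ of size $4^{-m}$ and value at least $1$. Let
$$\Delta_{a,h}(t)=(t-a)^+-2(t-a-h)^++(t-a-2h)^+$$
be the tent function supported on $[a,a+2h]$. Put $h_m=2^{-m-1}$, $\eta_m=h_m/(8n_m)$ and $t^m_k=2^{-m}+kh_m/(2n_m)$. Define
$$f(t)=\sum_m\Big[\frac2{h_m}\Delta_{2^{-m},h_m}(t)\,z^m_{n_m}+\sum_k\Delta_{t^m_k,\eta_m}(t)\,w^m_k\Big].$$

Split each vector into its positive and negative parts, and each tent into two convex terms as in its definition. The $m$-th bracket becomes a difference of two convex mappings whose norms are at most $C2^{-m}|t|$. Hence $f$ is DC and $f(0)=0$.

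We have $f(t^m_k)=z^m_k$, and the derivative of $f$ jumps by $w^m_k$ at $t^m_k$. So the derivative of $g\circ f$ jumps there by $\langle g'(z^m_k),w^m_k\rangle$. These jumps are not absolutely summable in any neighbourhood of $0$, which is impossible for a function that is DC near $0$. $\square$

Let $E_n=\mathbb R^n\times\mathbb R^n$, with the norm
$$\|(a,b)\|=\Big(\frac1n\sum_{i=1}^n(|a_i|^p+|b_i|^p)\Big)^{1/p}$$
and the coordinate vectors $e_1,\dots,e_{2n}$. Pairings on $\mathbb R^n$ and on $E_n$ also carry the factor $1/n$. We shall build counterexamples on $E_n$ and transfer them to $Y$.

**Lemma 3.5** *Let $1<p<\infty$ and $p\le q(Y)$. For every $n$ there are linear mappings $\Theta:Y\to E_n$ and $J:E_n\to Y$ such that $\Theta J=I$, $\big\|\sum|Je_i|\big\|\le2$, and $\|\Theta\|\le C$ with $C$ independent of $n$.*

**Proof.** Put $q=q(Y)$ and $r=q'<\infty$. Since $q>1$, the space $Y$ is infinite dimensional. By [11, 1.f.5], $r$ is the supremum of the exponents for which $Y^*$ satisfies an upper estimate, that is, the reverse of the inequality defining a lower estimate. Krivine's theorem for this index [10, 13] states that, for every $m$, there are pairwise disjoint positive $\theta_1,\dots,\theta_m\in Y^*$ with
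$$\|\beta\|_{\ell_r}\le\Big\|\sum\beta_i\theta_i\Big\|\le2\|\beta\|_{\ell_r},\qquad\beta\in\mathbb R^m.$$
In particular $\|(\theta_i(w))_i\|_{\ell_q}\le2\|w\|$ for all $w\in Y$.

Take $m=2n\lceil8^r\rceil$. Choose $\bar y\ge0$ of norm one such that the numbers $t_i=\theta_i(\bar y)$ have sum at least $m^{1/r}/2$. Let $A=\{i:t_i\ge m^{-1/q}/4\}$. Then
$$m^{1/r}/4\le\sum_{i\in A}t_i\le2(\#A)^{1/r},$$
so $\#A\ge2n$. We may suppose that $A$ contains $1,\dots,2n$. Define $\Theta w=(\theta_i(w)/t_i)_{i\le2n}$. Since $p\le q$, we have $\|\Theta\|\le16(m/2n)^{1/q}\le C$.

The $\theta_i$ are disjoint, so their sum equals their supremum. By the Riesz–Kantorovich formula there are decompositions $\bar y=\sum_{j\le m}y_j$, with $y_j\ge0$, for which $\sum_{i\ne j}\theta_i(y_j)$ is arbitrarily small. The matrix $D$ with columns $\Theta y_1,\dots,\Theta y_{2n}$ can thus be made arbitrarily close to the identity. Set $Je_j=\sum_{i\le2n}(D^{-1})_{ij}y_i$. Then $\Theta J=I$, and $\sum|Je_j|\le2\bar y$ when $D$ is close enough to the identity. $\square$

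**Lemma 3.6** *Consider either of the following cases, with $0\le k\le n$:*

(A) *$1<s\le2$, $p=s$, and $a_k\in\mathbb R^n$ is the indicator of $\{1,\dots,k\}$;*

(B) *$1<s<2$, $p=s/(2-s)$, and $a_k=(k/n)(1,\dots,1)$.*

*There is a convex $s$-smooth function $\varphi_n$ on $E_n$, with Hölder constant bounded independently of $n$, such that $\varphi_n(0)=0$, $\varphi_n'(0)=0$ and*
$$\langle\varphi_n'(a_k,0),e_{n+k}\rangle=\frac{\log(1+k)}n,\qquad1\le k\le n.$$

**Proof.** Put $\zeta_k=(a_k,0)$ and define
$$\Gamma_k(i)=\log\frac{1+i}{1+|i-k|},\qquad\ell_k(a,b)=\langle a_k,a\rangle-\tfrac12\langle a_k,a_k\rangle+\langle\Gamma_k,b\rangle.$$
Let $d=|k-j|$ and $\nu=\min(|i-k|,|i-j|)$. Then $|\Gamma_k(i)-\Gamma_j(i)|\le\log(1+d/(1+\nu))$, and each value of $\nu$ occurs for at most four indices $i$. Therefore
$$\sum_i|\Gamma_k(i)-\Gamma_j(i)|^{p'}\le4\int_0^\infty\log^{p'}(1+d/t)\,dt=Cd,$$
where the integral converges because $p'>1$. In both cases it follows that $\|\ell_k'-\ell_j'\|^{p'}\le Cd/n$.

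The ratio $s'/p'$ equals $1$ in case (A) and $2$ in case (B). Hence, in both cases,
$$\ell_k(\zeta_k)-\ell_j(\zeta_k)=\tfrac12\langle a_k-a_j,a_k-a_j\rangle=\tfrac12(d/n)^{s'/p'}\ge c\,\|\ell_k'-\ell_j'\|^{s'}.$$
Young's inequality now gives a constant $M$, independent of $n$, such that $\ell_j(z)\le\ell_k(z)+M\|z-\zeta_k\|^s$ for all $j,k$ and $z$.

Following [1], let $\varphi_n$ be the convex envelope of $\min_k(\ell_k+M\|\cdot-\zeta_k\|^s)$. Then
$$\ell_k\le\varphi_n\le\ell_k+M\|\cdot-\zeta_k\|^s,$$
so $\varphi_n$ and $\ell_k$ have the same value and derivative at $\zeta_k$. Since $\ell_0=0$ and $\Gamma_k(k)=\log(1+k)$, the stated equalities follow.

It remains to check smoothness. Put $r=\min(p,2)\ge s$. In $L_p$ one has $\|z+h\|^r+\|z-h\|^r\le2\|z\|^r+C_p\|h\|^r$ (see [2]). By concavity and subadditivity of $t^{s/r}$, the same inequality holds with exponent $s$ and another constant.

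A bound of the form
$$\varphi(z+h)+\varphi(z-h)-2\varphi(z)\le L\|h\|^s$$
passes to minima. It also passes to convex envelopes, as one sees by translating all the points of a convex combination by $\pm h$. So $\varphi_n$ satisfies it, with $L$ independent of $n$. For a convex function this bound implies differentiability and
$$0\le\varphi(z+h)-\varphi(z)-\langle\varphi'(z),h\rangle\le L\|h\|^s.$$
These inequalities give $\langle\varphi'(z)-\varphi'(w),h\rangle\le L\|z+h-w\|^s$. Taking $\|h\|=\|z-w\|$ shows that the Hölder constant is at most $4L$. $\square$

**Proof of necessity in Theorem 3.1.** For (a), assume $q(Y)\ge s$ and use case (A) and arbitrary tests. For (b), assume $q(Y)\ge s/(2-s)$ and use case (B) and straight tests. In either case $p\le q(Y)$.

Let $\mathcal K$ be the cone of convex functions which are $s$-smooth on all of $Y$ and vanish at $0$ together with their derivative. It is a complete metric space when the distance from $g_1$ to $g_2$ is the Hölder constant of $g_1'-g_2'$. Let $\mathcal K_N$ be the closed set of those $g$ for which $V(g)\le N$ on every test of the chosen kind and of size $1/N$.

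Suppose that every $g\in\mathcal K$ operates at $0$ (on curves, in the case of (b)). By Lemma 3.4, the sets $\mathcal K_N$ cover $\mathcal K$. By Baire's theorem, one of them has an interior point $\bar g$. For this $N$ put $\delta=1/(2N)$ and
$$g_n(w)=\delta^s\varphi_n(\Theta w/\delta),$$
with $\Theta$ from Lemma 3.5. The sequence $(g_n)$ is bounded in $\mathcal K$, so there is $\varepsilon>0$ such that $\bar g+\varepsilon g_n\in\mathcal K_N$ for all $n$. Consequently $V(g_n)\le2N/\varepsilon$ on all the tests in question.

However, $z_k=\delta J(a_k,0)$ and $w_k=\delta Je_{n+k}$ form a test of size $1/N$, which is straight in case (B). Its value is
$$V(g_n)=\frac{\delta^s}n\sum_{k=1}^n\log(1+k),$$
and this tends to infinity. The contradiction completes the proof. $\square$

**Remark 3.7** Theorem 3.1 does not decide the finite dimensional problem when $s=2$ and $q(Y)=\infty$.

## 4 Least Squares Criteria

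Let $S$ be a bounded operator from $L_p$ into a Hilbert space. By Theorem 3.1, the criterion $\|Sy-z\|^2$ operates at every point if $1\le p<2$, and it operates in finite dimensions if $p<\infty$. For $p=2$ and arbitrary domains the answer depends on $S$.

**Theorem 4.1** *Let $T$ be a bounded self-adjoint operator on $Y=L_2(\mu)$, and let $g(y)=\langle Ty,y\rangle$. The following are equivalent:*

(i) *$g$ operates at every point;*

(ii) *$x\mapsto g(|x|)$ is DC near $0$;*

(iii) *there is a constant $C$ such that, for all $n$ and all $0\le a_1\le\dots\le a_n$,*
$$\Big\|\max_{k\le n}|Ta_k|\Big\|\le C\|a_n\|.$$

**Proof.** Clearly (i) implies (ii). Assume (ii). By Lemma 2.2, $g$ is a difference of bounded increasing functions on the small positive elements. By homogeneity,
$$\sum_j|g(c_j)-g(c_{j-1})|\le C\|c_l\|^2\qquad\text{whenever }0=c_0\le\dots\le c_l.$$

Let $\|a_n\|\le1$. Take $w_k\ge0$ whose partial sums $b_k$ satisfy $\|b_n\|\le1$, and put $b_0=0$. Apply the last inequality to the chain $(b_k)$ and to the chain $a_1\le a_1+b_1\le a_2+b_1\le a_2+b_2\le\cdots$. Since
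$$2\langle Ta_k,w_k\rangle=[g(a_k+b_k)-g(a_k+b_{k-1})]-[g(b_k)-g(b_{k-1})],$$
we obtain $2\sum|\langle Ta_k,w_k\rangle|\le5C$.

Given $w\ge0$ of norm one, let $w_k$ be its restriction to the set where $\max_j|Ta_j|$ is first attained at $j=k$ and $Ta_k\ge0$. Then repeat the choice with $Ta_k<0$. Adding the two estimates gives $\langle\max_k|Ta_k|,w\rangle\le5C$, which is (iii).

Assume (iii). Multiples of the identity satisfy (iii), and $T=(T+\|T\|I)-\|T\|I$. We may therefore suppose that $g$ is convex and use Lemma 3.2.

Write $f$ as in (1), and let $\xi$ be a martingale in $B$. Let $P_k=P(\xi_k)=M_k+A_k$ be the Doob decomposition, in which $M$ is a martingale and $A$ is predictable and increasing, with $A_0=0$. Pointwise on the measure space,
$$A_n^2\le2\sum_{k<n}(A_{k+1}-A_k)(A_n-A_k),\qquad\mathbb E_k(A_n-A_k)\le\mathbb E_kP_n.$$
Hence $\mathbb E\|A_n\|^2\le2\,\mathbb E\langle A_n,P_n\rangle$. Since $P$ is bounded, $\mathbb E\|A_n\|^2$ and $\mathbb E\|M_n\|^2$ are bounded independently of $\xi$.

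Doob's inequality, applied pointwise to $TM_k$, and (iii), applied to $A_k$, give $\mathbb E\|\max_k|TP_k|\|^2\le C$. The same estimates hold for $Q$. As $G_k=2T(y+P(\xi_k)-Q(\xi_k))$, and $\sum d_k$ is the sum of the final values of the two increasing parts,
$$I(\xi)\le\mathbb E\Big\langle\max_k|G_k|,\sum_kd_k\Big\rangle\le C$$
by the Cauchy–Schwarz inequality. $\square$

**Example 4.2** On $\ell_2$ consider the symmetric matrix with zero diagonal and entries
$$T_{jk}=\frac{(-1)^j-(-1)^k}{j-k},\qquad j\ne k.$$
Hilbert's inequality gives $\|T\|\le2\pi$. As in the classical examples for the Menshov–Rademacher theorem, let $a_k$ be the indicator of $\{1,\dots,k\}$. Then
$$|(Ta_k)_k|=2\sum_{d<k,\ d\text{ odd}}\frac1d\ge\log k.$$
Since $\|a_n\|^2=n$, condition (iii) fails. Thus, for the isomorphism $S=(T+7I)^{1/2}$, the function $\|S|x|\|^2$ is not DC near $0$.

The same obstruction appears in every complete orthogonal expansion on $[0,1]$.

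**Corollary 4.3** *For every complete orthonormal system $(\phi_i)$ in $L_2[0,1]$, the function*
$$g(c,h)=\Big\|\sum c_i\phi_i-h\Big\|^2$$
*on the lattice $\ell_2\times L_2[0,1]$ does not operate at $0$.*

**Proof.** The lattice is an $L_2$-space, and the second component of $T(c,0)$ is $-\sum c_i\phi_i$. If $g$ operated at $0$, conditions (ii) and (iii) of Theorem 4.1 would hold. For every permutation $\pi$ and every $c\ge0$ we would get
$$\Big\|\sup_{k\ge m}\Big|\sum_{i=m}^kc_{\pi(i)}\phi_{\pi(i)}\Big|\Big\|\le C\Big(\sum_{i\ge m}c_{\pi(i)}^2\Big)^{1/2}.$$
Splitting coefficients into positive and negative parts, we would conclude that every rearranged Fourier series of an $L_2$ function converges almost everywhere. This contradicts the theorem of Ul'yanov and Olevskii (see [9]), by which every complete orthonormal system in $L_2[0,1]$ admits such a series diverging almost everywhere. $\square$
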